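# Learning Truncated Boolean Product Distributions from Blocks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the natural parameters $z\in\mathbb R^n$ of a Boolean product distribution from samples conditioned on a set $S\subseteq\{0,1\}^n$, given a membership oracle for $S$. When $S$ has exponentially small mass, the most general guarantee known is that of Chauhan and Panageas (2026). It uses minimal feasible flips of at most $k$ coordinates, takes time $n^{O(k)}$, and has a factor $2^ke^{2kR}$ in its sample complexity, where $R\ge\|z\|_\infty$.

We replace flips by the resampling of blocks of arbitrary size. Suppose that, over a given family of blocks, the fibres of $S$ with conditional mass at least $\alpha$ carry variance at least $\lambda$ in every direction. We then learn $z$ in time polynomial in $n$, $1/\alpha$, $1/\lambda$, $1/\epsilon$ and the number of blocks, with no assumption on minimality, width or total mass. The leading term of the sample complexity is the optimal $O(k/(\lambda\epsilon^2))$. This covers every polynomial regime of the earlier theorem, as well as sets whose informative moves change $n^{1/3}$ coordinates. Under the original assumptions, we also reduce the factor $2^ke^{2kR}$ to $2^ke^{kR}$ and prove a nearly matching lower bound.

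## 1 Introduction

A sample is *truncated* when it is observed only if it falls in a set $S$. Correcting for truncation is a classical problem in statistics, and the work of [DGTZ18] on Gaussians showed that it can be done efficiently in high dimensions. Fotakis, Kalavasis and Tzamos [FKT22] brought the problem to the hypercube and gave two sufficient conditions for learning a product distribution. The first is global: $S$ has non-negligible mass, and the truncated distribution is anti-concentrated. The second, *fatness*, is local: flipping any one coordinate of a sample often leads to another point of $S$.

Chauhan and Panageas [CP26] extended the local condition to flips of up to $k$ coordinates. Their main theorem recovers $z$ to $\ell_2$-error $\epsilon$, with probability $1-\delta$, from

$$
O\!\left(\frac{2^ke^{2kR}}{\gamma\lambda_s\epsilon^2}\Big(k\log(2n)+\log\frac{4k}{\delta}\Big)\right)\tag{1}
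$$

samples, at a cost of $n^{O(k)}$ per sample. Here $\gamma$ bounds the probability of each minimal flip from below, and $\lambda_s$ measures how well the flips span $\mathbb R^n$.

A wide range of sets lies between the two conditions. Suppose that $S$ has exponentially small mass and that one of its constraints makes the Hamming weight divisible by $n^{1/3}$. Rejection sampling will not find $S$, and no flip of fewer than $n^{1/3}$ coordinates says anything about $\sum_iz_i$. This suggests the following question.

> *Can we learn in polynomial time when the survival mass is exponentially small and the informative moves change polynomially many coordinates?*

We show that we can, under one condition that contains both the global and the local one.

### 1.1 Our Results

Write $\mu_z$ for the product distribution and $\mu$ for its truncation to $S$. We begin by sharpening (1) in its own setting.

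**Informal Theorem 1.** *Under the assumptions of [CP26], the number of samples in (1) can be reduced to*
$$
O\!\left(\frac{2^ke^{kR}}{\gamma}\Big(k\log(2n)+\frac{\log(2/\delta)}{\lambda_s\epsilon^2}\Big)\right).
$$

To go beyond small flips, we resample a block and record the directions in which the sample can move without leaving $S$.

**Definition 1.1 (Stability matrix).** Let $X\sim\mu$, and obtain $Y$ by redrawing the coordinates in $I\subseteq[n]$ from $\mu_z$. Set
$$
\Gamma_I:=\tfrac12\,\mathbb E\big[\mathbf 1\{Y\in S\}(X-Y)(X-Y)^\top\big].
$$

For $I=\{i\}$, this matrix measures fatness in coordinate $i$. For $I=[n]$, it equals $\mu_z(S)\operatorname{Cov}_\mu(X)$. The learner cannot perform the resampling, since it depends on the unknown $z$.

**Informal Theorem 2 (Main result).** *Let $\mathcal B$ be a given family of blocks of arbitrary sizes, and suppose that some convex combination of the matrices $\Gamma_I$, $I\in\mathcal B$, is at least $\beta\,\mathrm{Id}$. Then $z$ can be learned to $\ell_2$-error $\epsilon$ in time $\mathrm{poly}(n,|\mathcal B|,1/\beta,1/\epsilon)$.*

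Theorem 4.1 gives the precise statement, including the optimal leading term of the sample complexity. If the condition holds when each coordinate is resampled independently at some unknown rate, no family has to be supplied (Corollary 4.2). Appendix A.2 gives sets on which our algorithm is polynomial, while both (1) and the inverse survival mass are $\exp(\Omega(n^{1/3}))$.

Finally, we prove two lower bounds.

**Informal Theorem 3.** *Under the assumptions of [CP26], the rate $2^ke^{kR}/(\gamma\lambda_s\epsilon^2)$ cannot be improved by more than a factor $O(k^2+k\log(1/\gamma))$. In Informal Theorem 2, a polynomial dependence on $1/\beta$ is necessary even when $\operatorname{Cov}_\mu(X)\succeq\mathrm{Id}/8$.*

The lower bound in [CP26] has exponential factor $e^{kR/2}$, and for $k\ge2$ its truncation set does not satisfy the assumptions behind (1).

### 1.2 Related Work

Truncated estimation with a membership oracle has been extended from Gaussians to exponential families [LWZ23]. Karatapanis, Kontonis and Tzamos [KKT25] achieved time and query complexity polynomial in the inverse survival mass. That setting corresponds to the single block $[n]$. Our contribution concerns proper blocks, where the survival mass may be exponentially small and only a small, unidentified fraction of the samples is useful. Other work treats particular hard-constraint models [BR21], or unknown but structured truncations of a Gaussian [VW26].

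We use several known ideas. Conditioning on the coordinates outside a block goes back to Besag's pseudolikelihood [Bes75]. Our logistic losses are instances of conditional noise-contrastive estimation [CG18], and we analyze them through the self-concordance of the logistic loss [Bac10]. Screening flips and choosing weights by semidefinite programming follow [CP26]. Sampling by dynamic programming over approximate partial sums comes from knapsack counting [Dye03, GKM+11], and our determinant potential is standard for linear bandits [DHK08]. The main new ingredient is Lemma C.2, which builds informative proposals without a good estimate of $z$.

## 2 Preliminaries

### 2.1 Notation

We write $x_I$ and $x_{-I}$ for the restrictions of $x$ to $I$ and to its complement, $x^{\oplus I}$ for $x$ with the coordinates in $I$ flipped, and $|x|$ for the Hamming weight. A vector indexed by $I$ is padded with zeros when viewed in $\mathbb R^n$. Unmarked norms are Euclidean or operator norms, and $\|v\|_A^2=v^\top Av$. We put $\sigma(t)=1/(1+e^{-t})$. The letters $c,C$ denote positive universal constants.

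Running times count real arithmetic operations and oracle calls. We treat eigendecomposition as a polynomial-time primitive.

### 2.2 Boolean Product Distributions

Under $\mu_z$, the coordinates are independent and $x_i=1$ with probability $p_i=\sigma(z_i)$. For $y\in\{0,1\}^I$, the marginal probability is also written $\mu_z(y)$. The learner receives independent samples from $\mu=\mu_z(\cdot\mid S)$ and may query membership in $S$. As in [CP26], it knows the numerical parameters in the assumptions. Throughout, $X\sim\mu$.

The *$I$-fibre* of $x\in S$ is the set of points of $S$ that agree with $x$ outside $I$. Its mass and covariance are
$$
a_I(x):=\Pr_{y\sim\mu_z}[(y_I,x_{-I})\in S],\qquad \Sigma_I(x):=\operatorname{Cov}(X\mid X_{-I}=x_{-I}).
$$
For $x,y\in S$, let $W_I(x,y):=\mu(x)\mu_z(y_I)\mathbf 1\{x_{-I}=y_{-I}\}$. This measure on $S\times S$ is symmetric. In Definition 1.1, given $X_{-I}$ and the event $Y\in S$, the points $X$ and $Y$ are independent and identically distributed. Therefore
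$$
\Gamma_I=\tfrac12\sum_{x,y\in S}W_I(x,y)(x-y)(x-y)^\top=\mathbb E[a_I(X)\Sigma_I(X)].\tag{2}
$$

### 2.3 Standard Tools

Each of the following holds with probability at least $1-\delta$. Put $s=\log(2/\delta)$.

* **(F1)** The average of $Cn^2t^{-2}\log(2n/\delta)$ i.i.d. $n\times n$ matrices with entries in $[-1,1]$ is within $t$ of its mean. This is Hoeffding's inequality applied entrywise.
* **(F2)** For i.i.d. convex $L$-Lipschitz losses on a convex set of diameter $D$, the averaged iterate of $N$ steps of projected stochastic gradient descent has excess expected loss at most $CLD\sqrt{s/N}$ [NJLS09].
* **(F3)** Let $g_1,\dots,g_N$ be i.i.d. centered vectors with $\|g_1\|\le b$ and $\mathbb E g_1g_1^\top\preceq\mathrm{Id}$. Their average has norm at most $C\big(\sqrt{(\mathbb E\|g_1\|^2+s)/N}+bs/N\big)$. This is Talagrand's inequality [Bou02] for linear functionals.

## 3 Boolean Product Distributions with Small Feasible Flips

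We first treat the setting of [CP26], whose hypotheses are the following.

**Assumption 3.1 ([CP26]).** We have $\|z\|_\infty\le R$, and there is a family $\mathcal F$ of nonempty sets of size at most $k$ with two properties.

1. Each $I\in\mathcal F$ satisfies $\Pr[X^{\oplus I}\in S]\ge2\gamma$, and $\Pr[X^{\oplus J}\in S]\le\gamma/(2^{|I|}-2)$ whenever $\emptyset\ne J\subsetneq I$.
2. Let $B_I$ be the event that flipping $I$ is feasible and flipping any such $J$ is not. Let $w_I$ be the most likely value of $X-X^{\oplus I}$ on $B_I$. Then $|\mathcal F|^{-1}\sum_{I\in\mathcal F}w_Iw_I^\top\succeq\lambda_s\mathrm{Id}$.

Minimality is not needed. For $w\in\{0,\pm1\}^n$, put $f(w):=\Pr[X-w\in S]$. The map $x\mapsto x-w$ is a bijection between the events defining $f(w)$ and $f(-w)$, so
$$
f(w)=e^{\langle w,z\rangle}f(-w).\tag{3}
$$

**Assumption 3.2 (Frequent Flips).** There is an unknown distribution on nonzero vectors $w\in\{0,\pm1\}^n$ with at most $k$ nonzero entries such that $\mathbb E ww^\top\succeq\lambda_s\mathrm{Id}$, and $\min\{f(w),f(-w)\}\ge\kappa$ on its support.

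Assumption 3.1 implies Assumption 3.2 with $\kappa=\gamma2^{-k}e^{-kR}$. Indeed, a union bound gives $\Pr[B_I]\ge\gamma$. Hence $f(w_I)\ge\gamma2^{-k}$, and (3) bounds $f(-w_I)$.

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1)$. Under Assumption 3.2, an algorithm using*
$$
N=O\!\left(\frac1\kappa\Big(k\log(2n)+\frac{\log(2/\delta)}{\lambda_s\epsilon^2}\Big)\right)
$$
*samples and time $\mathrm{poly}(N,n^k)$ returns $\hat z$ with $\|\hat z-z\|\le\epsilon$ with probability at least $1-\delta$.*

The estimator regresses empirical versions of $\log(f(w)/f(-w))$ on $w$. We control their errors on average, which keeps the factor $k\log n$ out of the term involving $\epsilon$. The proof is in Appendix B.

## 4 Estimation Beyond Small Flips

For $\alpha\in(0,1]$, let
$$
H_I^\alpha:=\mathbb E\big[\mathbf 1\{a_I(X)\ge\alpha\}\,\Sigma_I(X)\big].
$$
This is the conditional Fisher information carried by the fibres of mass at least $\alpha$.

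**Assumption 4.1 (Informative Blocks).** The learner is given a family $\mathcal B$ of nonempty subsets of $[n]$. There is an unknown probability vector $q$ on $\mathcal B$ with $\sum_Iq_IH_I^\alpha\succeq\lambda\,\mathrm{Id}$.

Up to polynomial factors, this is equivalent to the condition in Informal Theorem 2 (Lemma A.1). It places no restriction on the lighter fibres, which may contain almost all the samples.

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1)$, and let $k=\max_{I\in\mathcal B}|I|$, which may be as large as $n$. Under Assumption 4.1, an algorithm using*
$$
N=C\,\frac{k+\log(2/\delta)}{\lambda\epsilon^2}+\mathrm{poly}\Big(n,\frac1\alpha,\frac1\lambda\Big)\log\frac{2|\mathcal B|}{\delta}
$$
*samples returns $\hat z$ with $\|\hat z-z\|\le\epsilon$ with probability at least $1-\delta$. It runs in time $\mathrm{poly}(n,|\mathcal B|,1/\alpha,1/\lambda,1/\epsilon,\log(2/\delta))$. The degrees of both polynomials are universal constants.*

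**Corollary 4.2.**

1. *Assumption 3.1 implies Assumption 4.1 with $\mathcal B$ the family of all nonempty sets of size at most $k$, with $\alpha=(1+e^R)^{-k}$ and $\lambda=\gamma\lambda_s2^{-k-1}e^{-kR}$.*
2. *If $\mu_z(S)\ge\alpha$ and $\operatorname{Cov}(X)\succeq\lambda\,\mathrm{Id}$, then Assumption 4.1 holds with $\mathcal B=\{[n]\}$.*
3. *Let $I_\rho$ contain each coordinate independently with probability $\rho$. If $\mathbb E\,\Gamma_{I_\rho}\succeq\beta\,\mathrm{Id}$ for some unknown $\rho\in(0,1]$, then $z$ can be learned in time $\mathrm{poly}(n,1/\beta,1/\epsilon,\log(2/\delta))$.*

*Remark:* The leading term cannot be improved in general. For $S=\{0,1\}^n$, $\|z\|_\infty\le1$ and a partition into blocks of size $k$, we have $\lambda=\Theta(k/n)$. Then $k/(\lambda\epsilon^2)$ is the untruncated minimax rate $\Theta(n/\epsilon^2)$. The additive term has a large degree, which we have not optimized. For small flips and moderate $\epsilon$, Theorem 3.1 gives the better sample bound.

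### 4.1 Proof Sketch

Once we have a point $u$ with $\|u-z\|\le1/\sqrt n$, we can resample blocks from $\mu_u$ and finish by logistic regression. The difficulty is to find $u$. The usual starting point, the empirical mean, can be controlled by the light fibres.

We work in rounds. In each round, $z$ is known accurately outside a subspace with orthogonal projector $P$. The proof rests on three lemmas.

* Lemma C.1 shows that any explicit proposal distribution lets us learn $z$ in the directions along which it moves samples reversibly within $S$.
* Lemma C.2 constructs a proposal that moves $PX$. A potential argument then shows that $P=0$ after polynomially many rounds.
* Lemma C.3 refines the resulting estimate at the optimal rate.

For Lemma C.2, observe that the law of a string $y\sim\mu_z$ given $Py$ is essentially known. If $Py$ takes few likely values, we can read them off the samples and imitate $\mu_z$ by dynamic programming, losing only a polynomial factor. Otherwise, we arrange the block as a binary tree and pass to a lowest node $J$ at which $Py_J$ is spread out. We can still imitate $\mu_z$ on $J$, because we can do so on its two children. Resampling $J$ stays in $S$ with non-negligible probability, by Cauchy–Schwarz, and it almost always moves $Py_J$.

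The dynamic program works with approximate sums in high dimension, and its error grows by a constant factor at each level. A balanced tree keeps the total growth polynomial. The full proof is in Appendix C.

## 5 Lower Bounds for Estimation under Truncation

**Theorem 5.1.** *Let $k\ge3$, $R\ge1$, $0<\gamma\le10^{-3}$ and $0<\epsilon\le1/8$. There is an integer $g=O(k+\log(1/\gamma))$ such that, for every multiple $n$ of $g$, there are a set $S$ and a family of parameters satisfying Assumption 3.1 with $\lambda_s=1/(13kn)$. Even if $S$ is known, an estimator with error at most $\epsilon$ with probability $3/4$ throughout this family needs*
$$
N\ge\frac{c}{kg}\cdot\frac{2^ke^{kR}}{\gamma\lambda_s\epsilon^2}
$$
*samples.*

Thus an exponential dependence on $k$ is unavoidable when the problem is parameterized by $\gamma$ and $\lambda_s$. The next result shows that the total cost in Theorem 4.1 must depend on $\alpha$.

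**Proposition 5.2.** *Let $n$ be sufficiently large, and let $\alpha=2^{-j}$ for an integer $2\le j\le n/3$. Suppose an algorithm achieves error $1/4$ with probability $3/4$ whenever $\mu_z(S)\ge\alpha$ and $\operatorname{Cov}(X)\succeq\mathrm{Id}/8$. Then it uses more than $1/(100\alpha)$ samples and queries in total, in the worst case.*

### 5.1 Construction of the Hard Set

The set in Theorem 5.1 is $S=V^{n/g}$ for a gadget $V\subseteq\{0,1\}^g$. Choose the integer $d$ with $32\gamma\le2^{-d}<64\gamma$, and put $g=4(k-1)+d$. Let $V_0$ be the product of the following parts.

| Part | Allowed strings | Natural parameters |
|---|---|---|
| $k-2$ cells | $0000,\ 1100,\ 0110,\ 1010,\ 1101$ | $(-R,\ R-1,\ -R,\ 1+\log(1-e^{-2R}))$ |
| One head, with coordinates $\mathsf a,\mathsf b,\mathsf c,\mathsf t$ | $0010,\ 0011,\ 1000,\ 0101$ | $(\theta,\theta,\theta,0)$, where $\theta\in[-R,1-R]$ |
| $d$ free bits | All | $0$ |

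Let $K$ consist of the first coordinates of the cells, and put $I=K\cup\{\mathsf a,\mathsf b\}$. Among the points of $V_0$ whose free bits are all zero, let $T_1$ contain those with $x_K=0$ and $x_{\mathsf c}=1$. Let $T_2$ contain those with $|x_K|<(k-2)/2$ and $x_{\mathsf c}=0$. Define
$$
V_1:=\{x^{\oplus I}:x\in T_1\cup T_2\},\qquad V:=V_0\cup V_1.
$$
The points of $T_2$ make flipping $I$ feasible with probability $\Theta(\gamma)$. Only the images of $T_1$ carry information about $\theta$, and their probability is $O(\gamma2^{-k}e^{-kR})$.

## Conclusion and Future Work

We have shown that stability under block resampling suffices for polynomial-time learning, whatever the size of the blocks. We have also determined the exponential factor in the sample complexity of learning from small flips.

Three questions remain. (i) Can the additive term in Theorem 4.1 be made polylogarithmic in $1/\alpha$? (ii) How efficiently can one learn when the informative blocks are large, unknown and not random? (iii) Do the large-block results extend to Ising models, where our dynamic program no longer applies?

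## References

* [Bac10] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
* [Bes75] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.
* [Bou02] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 2002.
* [BR21] B. Bhattacharya and K. Ramanan. Parameter estimation for undirected graphical models with hard constraints. arXiv:2008.09925.
* [CG18] C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
* [CP26] R. Chauhan and I. Panageas. Efficient learning of truncated Boolean product distributions: Influence to the rescue. arXiv:2607.22889.
* [DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
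* [DHK08] V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
* [Dye03] M. Dyer. Approximate counting by dynamic programming. *STOC*, 2003.
* [FKT22] D. Fotakis, A. Kalavasis and C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. *COLT*, 2020; *Algorithmica*, 2022.
* [GKM+11] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala and E. Vigoda. An FPTAS for #Knapsack and related counting problems. *FOCS*, 2011.
* [KKT25] K. Karatapanis, V. Kontonis and C. Tzamos. Oracle efficient truncated statistics. *ICLR*, 2025.
* [LWZ23] J. Lee, A. Wibisono and M. Zampetakis. Learning exponential families from truncated samples. *NeurIPS*, 2023.
* [NJLS09] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
* [VW26] A. Vári-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

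## A Further Analysis of the Assumptions

**Lemma A.1.** *Assumption 4.1 implies $\sum_Iq_I\Gamma_I\succeq\alpha\lambda\,\mathrm{Id}$. Conversely, if $\sum_Iq_I\Gamma_I\succeq\beta\,\mathrm{Id}$, then $\beta\le1/2$, $\|z\|_\infty\le\log(1/\beta)$, and Assumption 4.1 holds with $\alpha=2\beta/n$ and $\lambda=\beta/2$.*

*Proof.* Since $\Sigma_I\preceq(n/4)\mathrm{Id}$, equation (2) gives
$$
\alpha H_I^\alpha\preceq\Gamma_I\preceq H_I^\alpha+\frac{\alpha n}{4}\mathrm{Id}.
$$
This proves both matrix implications. By the symmetry of $W_I$,
$$
(\Gamma_I)_{ii}=W_I\{x_i=0,y_i=1\}=W_I\{x_i=1,y_i=0\}\le\min\{p_i,1-p_i\}.
$$
Averaging over $q$ gives $p_i\in[\beta,1-\beta]$, which proves the remaining claims. ∎

### A.1 Proof of Corollary 4.2

For part 1, every fibre satisfies $a_I(x)\ge\mu_z(x_I)\ge(1+e^R)^{-k}$, so $H_I^\alpha=\mathbb E\Sigma_I(X)$. The unordered pair $\{X,X^{\oplus I}\}$ determines $X_{-I}$. Conditioning on this pair can therefore only decrease the expected covariance. Keeping just the pairs in $S$ with difference $\pm w_I$ and using (3), we obtain
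$$
H_I^\alpha\succeq\frac{f(w_I)f(-w_I)}{f(w_I)+f(-w_I)}\,w_Iw_I^\top\succeq\frac{\gamma2^{-k}e^{-kR}}2\,w_Iw_I^\top.
$$
Now average over $I\in\mathcal F$.

Part 2 is immediate from the definitions.

For part 3, draw a size uniformly from $[n]$ and then a uniform set $I$ of that size. Each nonempty set has at least $1/n$ times its probability under $I_\rho$, so $\mathbb E\Gamma_I\succeq(\beta/n)\mathrm{Id}$. By (F1), the average over $O(n^4\beta^{-2}\log(2n/\delta))$ independent draws is at least $(\beta/2n)\mathrm{Id}$ with probability $1-\delta/2$. Take these sets as $\mathcal B$, and apply Lemma A.1 and Theorem 4.1. ∎

### A.2 Sets with Small Mass and No Small Spanning Flips

Let $s$ be large and even, and put $n=s^3$. Partition $[n]$ into a family $\mathcal B$ of $s$ blocks of size $s^2$. Let $S^\circ$ contain the points in which every block has weight $s^2/2$ or $s^2/2+s$. Take any $z$ with $\|z\|_1\le1$ and *any* set with
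$$
S^\circ\subseteq S\subseteq\{x:s\text{ divides }|x|\},\qquad |S|\le n|S^\circ|.
$$

First suppose that $z=0$ and $S=S^\circ$. Each of the two weights has probability $\Theta(1/s)$ in an untruncated block. The truncated block is exchangeable, so its covariance has two eigenvalues. They are $\operatorname{Var}(|X_I|)/s^2$ and $\frac12\Pr[X_i\ne X_j]$ for distinct $i,j\in I$, and both are $\Theta(1)$. By (2), the average of the $\Gamma_I$ is at least $cs^{-2}\mathrm{Id}$.

For general $z$ and $S$, each weight $W_I(x,y)$ with $x,y\in S^\circ$ decreases by at most a factor $O(n)$. Thus $\beta=\Omega(n^{-5/3})$, and our algorithm runs in polynomial time.

On the other hand, $\mu_z(S)\le Cn(C/s)^s$. Every feasible flip of fewer than $s$ coordinates preserves $|x|$, so its direction is orthogonal to the all-ones vector. Assumption 3.1 therefore forces $k\ge n^{1/3}$.

## B Omitted Proofs of Section 3

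*Proof of Theorem 3.1.* There are at most $(3n)^k$ candidate vectors $w$. Estimate every $f(w)$ from one batch of $C\kappa^{-1}(k\log(2n)+\log(2/\delta))$ samples. Retain $w$ if the estimates for both $w$ and $-w$ are at least $3\kappa/4$.

By Chernoff bounds, the following holds with probability $1-\delta/2$. Every vector in the support of the unknown distribution is retained, and every retained vector has $f(\pm w)\ge\kappa/2$. A semidefinite program then finds a probability vector $\hat q$ on the retained vectors with $\sum_w\hat q_www^\top\succeq(\lambda_s/2)\mathrm{Id}$.

Draw $N'$ fresh samples. Let $N_w$ count those with $x-w\in S$, and set
$$
\hat y_w=\log\frac{N_w+1}{N_{-w}+1}.
$$
A binomial variable $Z$ with mean $m>0$ satisfies $\mathbb E[m/(Z+1)]\le1$. Since $\log^2t\le t+t^{-1}-2$ for $t>0$, it follows that $\mathbb E\log^2((Z+1)/m)\le1/m$. Together with (3), this gives
$$
\mathbb E(\hat y_w-\langle w,z\rangle)^2\le\frac{8}{N'\kappa}
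$$
for every retained $w$.

Let $\tilde z$ minimize $\sum_w\hat q_w(\hat y_w-\langle w,\tilde z\rangle)^2$. Least squares is an orthogonal projection, so
$$
\frac{\lambda_s}2\|\tilde z-z\|^2\le\sum_w\hat q_w\langle w,\tilde z-z\rangle^2\le\sum_w\hat q_w(\hat y_w-\langle w,z\rangle)^2.
$$
For $N'=\lceil576/(\kappa\lambda_s\epsilon^2)\rceil$, Markov's inequality gives $\|\tilde z-z\|\le\epsilon/3$ with probability at least $3/4$.

Repeat on $O(\log(2/\delta))$ independent batches, and return an estimate that is within $2\epsilon/3$ of more than half of the estimates. With probability $1-\delta/2$, more than half are within $\epsilon/3$ of $z$. In that case the output exists and is within $\epsilon$ of $z$. Finally, $\lambda_s\le1$, so the first batch fits within the stated bound. ∎

## C Omitted Proofs of Section 4

Put $\beta=\alpha\lambda$ and, throughout this appendix, $R=\log(e/\beta)$. By Lemma A.1, $\sum_Iq_I\Gamma_I\succeq\beta\,\mathrm{Id}$, $R\ge1$ and $z\in[-R,R]^n$. Define
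$$
r=\frac1{24Rn^3},\qquad h=\frac{\beta^2}{32n^4},\qquad m=\Big\lceil\frac{4n^2}{\beta h}\log\frac{2n}h\Big\rceil,\qquad \tau=\frac{hr^2}{256m^2}.
$$
Let $T$ be the least positive integer with $(5/4)^T>(1+T/\tau)^n$, and put $\xi=\tau/(6nT)$. Then $T=O(n\log(2n/\tau))$. All these quantities and their reciprocals are at most $\mathrm{poly}(n,1/\beta)$.

### C.1 The Algorithm

A *proposal* is a distribution $\nu$ on $\{0,1\}^J$, for some $J\subseteq[n]$, that we can sample and evaluate in time $\mathrm{poly}(n,1/\beta)$. Call a pair $(x,y)$ *admissible* if $x,y\in S$, $x_{-J}=y_{-J}$ and $\nu(x_J)\nu(y_J)>0$. On admissible pairs, define
$$
Q(x,y)=\mu(x)\nu(y_J),\qquad t_v(x,y)=\langle v,x-y\rangle+\log\frac{\nu(y_J)}{\nu(x_J)}.
$$
Summing over admissible pairs, let
$$
G_\nu(v)=\sum Q(x,y)\,\sigma'(t_v(x,y))\,(x-y)(x-y)^\top,\qquad G_\nu=G_\nu(z).
$$
We have $Q(x,y)/Q(y,x)=e^{t_z(x,y)}$. Averaging each pair with its reverse therefore gives
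$$
\begin{aligned}
G_\nu&=\frac12\sum\frac{Q(x,y)Q(y,x)}{Q(x,y)+Q(y,x)}(x-y)(x-y)^\top\\
&\succeq\frac14\sum\min\{Q(x,y),Q(y,x)\}(x-y)(x-y)^\top.
\end{aligned}\tag{4}
$$

**Lemma C.1 (Learning from one proposal).** *Given a proposal $\nu$, one can compute $\hat u\in[-R,R]^n$ and $\hat G\succeq0$ with $\operatorname{tr}\hat G\le n$ such that, with probability at least $1-\delta'$,*
$$
\|\hat G-G_\nu\|\le\xi,\qquad\|\hat u-z\|_{\hat G}^2\le\xi.
$$
*This takes $\mathrm{poly}(n,1/\beta)\log(2/\delta')$ samples and time.*

**Lemma C.2 (Finding directions).** *Given a block $I$, an orthogonal projector $P$, a point $u\in[-R,R]^n$ and $m$ samples, one can construct at most $2n$ proposals in time $\mathrm{poly}(n,1/\beta)$, with the following property. If*
$$
\|(\mathrm{Id}-P)(z-u)\|\le1/\sqrt n\qquad\text{and}\qquad\operatorname{tr}(P\Gamma_I)\ge\beta,
$$
*then, with probability at least $1/2$, one of these proposals satisfies $\operatorname{tr}(PG_\nu)\ge\tau$.*

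**Lemma C.3 (Refinement).** *Given $u$ with $\|u-z\|\le1/\sqrt n$, one can compute $\hat z$ with $\|\hat z-z\|\le\epsilon$ with probability at least $1-\delta/2$, within the bounds of Theorem 4.1.*

The algorithm starts with $A_0=0$ and $u_0=0$. For $t=1,\dots,T$, it performs the following steps.

1. Let $P$ project onto the eigenvectors of $A_{t-1}$ with eigenvalue less than $\tau$. If $P=0$, apply Lemma C.3 to $u_{t-1}$ and return the result.
2. Draw $\lceil\log_2(4T/\delta)\rceil$ fresh batches of $m$ samples. For every batch and every $I\in\mathcal B$, construct the proposals of Lemma C.2 from $(I,P,u_{t-1})$.
3. Apply Lemma C.1 to all these proposals, using one common fresh batch. Let $(\hat u_t,\hat G_t)$ be the output that maximizes $\operatorname{tr}(P\hat G)$.
4. Set $A_t=A_{t-1}+\hat G_t$. By convex quadratic minimization, find $u_t\in[-R,R]^n$ with $\sum_{j\le t}\|u_t-\hat u_j\|^2_{\hat G_j}\le2t\xi$.

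If a step fails or the loop runs out, the algorithm returns $0$.

### C.2 Proof of Lemma C.1

Draw $X\sim\mu$ and obtain $Y$ by replacing $X_J$ with a draw from $\nu$. Assign the loss $-\log\sigma(t_v(X,Y))$ if the pair is admissible, and $0$ otherwise. This loss is convex and $\sqrt n$-Lipschitz in $v$. Let $\mathcal L(v)$ be its expectation.

Since $t_v(y,x)=-t_v(x,y)$ and $Q(x,y)/Q(y,x)=e^{t_z(x,y)}$, averaging each pair with its reverse gives
$$
\mathcal L(v)-\mathcal L(z)=\sum Q\cdot D_{\mathrm{KL}}\big(\mathrm{Ber}(\sigma(t_z))\,\|\,\mathrm{Ber}(\sigma(t_v))\big).
$$
Put $\zeta=\xi/(14n^2R^2)$. By (F2), with probability $1-\delta'/2$ we find $\hat u\in[-R,R]^n$ with $\mathcal L(\hat u)-\mathcal L(z)\le\zeta^2$. The total mass of $Q$ is at most $1$, so Pinsker's inequality and Cauchy–Schwarz yield
$$
\sum Q\cdot|\sigma(t_{\hat u})-\sigma(t_z)|\le\zeta.\tag{5}
$$

We use (5) twice. First, $\sigma'=\sigma(1-\sigma)$ implies $|\sigma'(s)-\sigma'(t)|\le|\sigma(s)-\sigma(t)|$. Hence $\|G_\nu(\hat u)-G_\nu\|\le n\zeta$.

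Second, $|(\log\sigma')'|\le1$ implies
$$
|\sigma(t+s)-\sigma(t)|\ge\sigma'(t)(1-e^{-|s|})\ge\sigma'(t)\frac{|s|}{1+|s|}.
$$
Apply this with $t=t_z$ and $s=\langle\hat u-z,x-y\rangle$, for which $|s|(1+|s|)\le6n^2R^2$. By (5), $\|\hat u-z\|^2_{G_\nu}\le6n^2R^2\zeta$.

Let $\hat G$ be the empirical version of $G_\nu(\hat u)$ on fresh pairs. It is positive semidefinite and has trace at most $n$. By (F1), we can ensure $\|\hat G-G_\nu(\hat u)\|\le n\zeta$ with probability $1-\delta'/2$. Then $\|\hat G-G_\nu\|\le2n\zeta\le\xi$, and
$$
\|\hat u-z\|_{\hat G}^2\le6n^2R^2\zeta+4nR^2\cdot2n\zeta=\xi.\qquad∎
$$

### C.3 Proof of Lemma C.2

Let $x^{(1)},\dots,x^{(m)}$ be the samples. Fix a balanced binary tree whose leaves are the elements of $I$, and identify each node with its set of leaves. The tree has fewer than $n$ internal nodes and height at most $\lceil\log_2n\rceil$.

Define $\rho_0=0$ and $\rho_d=4\rho_{d-1}+4r$. At every height $d$ in the tree,
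$$
\rho_d=\tfrac43r(4^d-1)\le6rn^2.
$$

**Step 1: The proposals.** At each node $J$, we assign a *state* to some of the strings in $\{0,1\}^J$. Each state has a *center* in $\mathbb R^n$.

* At a leaf $\{i\}$, the state of $y_i$ is $y_i$, with center $y_iPe_i$.
* At an internal node $J$ of height $d$, with children $J_1,J_2$, the states are the indices $\ell\in[m]$, with centers $Px_J^{(\ell)}$. Suppose that $y_{J_1}$ and $y_{J_2}$ have states, with centers $c_1$ and $c_2$. The state of $y$ is the least $\ell$ with
$$
\|Px_J^{(\ell)}-c_1-c_2\|\le2\rho_{d-1}+4r.
$$
If there is no such $\ell$, or if one half has no state, then $y$ has no state.

Induction and the triangle inequality give two properties.

* **(a)** If $y$ has a state at a node of height $d$, then $Py$ is within $\rho_d$ of its center.
* **(b)** If both halves of $y$ have states and $\|Py-Px^{(\ell)}_J\|\le4r$ for some $\ell$, then $y$ has a state.

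In particular, the restrictions of the samples have states at all nodes.

A *class* is the set of strings at a node with a given state. Let $\pi_J$ choose a nonempty class at $J$ uniformly and then draw from $\mu_u$ conditioned on that class. Our proposals are $\nu_J=\pi_{J_1}\otimes\pi_{J_2}$ at internal nodes, and the uniform distribution $\nu_J$ at leaves.

The state of a string depends only on the states of its halves. Hence the $\mu_u$-masses of the classes obey
$$
Z_J(\ell)=\sum_{(\ell_1,\ell_2)\mapsto\ell}Z_{J_1}(\ell_1)Z_{J_2}(\ell_2).
$$
We compute these masses from the leaves upward, which lets us evaluate $\pi_J$. To sample from a class, choose $(\ell_1,\ell_2)$ with probability proportional to its summand and recurse. All of this takes time $\mathrm{poly}(n,m)$.

**Step 2: The proposals dominate $\mu_z$.** Let $y,y'$ belong to the same class $\mathcal C$. By (a) and the hypothesis on $u$,
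$$
\begin{aligned}
|\langle z-u,y-y'\rangle|&\le\|z-u\|\,\|P(y-y')\|+\sqrt n\,\|(\mathrm{Id}-P)(z-u)\|\\
&\le2R\sqrt n\cdot12rn^2+1\le2.
\end{aligned}
$$
Thus $\mu_u(y\mid\mathcal C)\ge e^{-2}\mu_z(y\mid\mathcal C)\ge\mu_z(y)/8$. Each node has at most $m$ classes, so $\pi_J(y)\ge\mu_z(y)/(8m)$ whenever $y$ has a state. Consequently,
$$
\nu_J(y)\ge\frac{\mu_z(y)}{64m^2}\quad\text{if $J$ is a leaf or both halves of $y$ have states.}\tag{6}
$$

**Step 3: The samples cover the heavy strings.** Call $y\in\{0,1\}^J$ *heavy* if
$$
\mu_z\{y'\in\{0,1\}^J:\|P(y-y')\|\le r\}\ge h,
$$
and *light* otherwise. This notion is used only in the analysis.

At each internal node, choose a maximal collection of heavy strings whose images under $P$ are pairwise more than $2r$ apart. Their radius-$r$ neighborhoods are disjoint, so there are at most $1/h$ of them. By maximality, the heavy strings at that node can be partitioned into at most $1/h$ groups whose images have diameter at most $4r$. This gives at most $n/h$ groups in total, chosen independently of the samples.

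Consider a group at a node $J$ that contains $X_J$ with probability at least $\beta h/(4n^2)$. All $m$ samples miss it with probability at most $h/(2n)$. So, with probability at least $1/2$, every such group is hit. Assume this from now on.

Let $U$ be the set of $x\in S$ whose restriction to some internal node lies in a group that was not hit. Then
$$
\mu(U)\le\frac nh\cdot\frac{\beta h}{4n^2}=\frac\beta{4n}.
$$

Let $E_I$ contain the points of $S\setminus U$ that are heavy at every internal node other than the root. For an internal node $J\ne I$, let $E_J$ contain the points of $S\setminus U$ that are light at $J$ and heavy at every internal node strictly below $J$. These sets cover $S\setminus U$.

By (b) and induction, a point of $E_J$ has a state at every node strictly below $J$. Thus (6) applies to $x_J$ for all $x\in E_J$, including when $J=I$.

**Step 4: Some node moves the projection.** We claim that one of the sets $E_J$ satisfies
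$$
\sum_{x,y\in E_J}W_J(x,y)\|P(x-y)\|^2\ge hr^2.\tag{7}
$$
By (2), $\sum_{x,y\in S}W_I(x,y)\|P(x-y)\|^2\ge2\beta$. If the pairs in $E_I\times E_I$ contribute at least $\beta$, then (7) holds with $J=I$.

Otherwise, the remaining pairs contribute at least $\beta$. Since $\|P(x-y)\|^2\le n$ and $W_I$ is symmetric,
$$
W_I((S\setminus E_I)\times S)\ge\frac\beta{2n}.
$$
Also $W_I(U\times S)\le\mu(U)\le\beta/(4n)$. Hence some internal node $J\ne I$ has $W_I(E_J\times S)\ge\beta/(4n^2)$.

Let $\Pi_J$ be the orthogonal projection in $L^2(\mu_z)$ that averages over the coordinates in $J$. For $E,E'\subseteq S$,
$$
W_J(E\times E')=\frac{\langle\Pi_J\mathbf 1_E,\mathbf 1_{E'}\rangle}{\mu_z(S)},
$$
and the same holds with $I$ in place of $J$. Since $J\subseteq I$, we have $\Pi_I=\Pi_I\Pi_J$. Using this and then Cauchy–Schwarz, with norms taken in $L^2(\mu_z)$,
$$
W_J(E_J\times E_J)=\frac{\|\Pi_J\mathbf 1_{E_J}\|^2}{\mu_z(S)}\ge\frac{\|\Pi_I\mathbf 1_{E_J}\|^2}{\mu_z(S)}\ge W_I(E_J\times S)^2\ge2h.
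$$
Every $x\in E_J$ is light at $J$. The pairs with $x\in E_J$ and $\|P(x-y)\|\le r$ therefore have $W_J$-mass at most $h$. The remaining pairs in $E_J\times E_J$ have mass at least $h$, which proves (7).

**Step 5: Conclusion.** Take $J$ as in (7) and $\nu=\nu_J$. By (6), each pair $x,y\in E_J$ that agrees outside $J$ is admissible and satisfies
$$
\min\{Q(x,y),Q(y,x)\}\ge\frac{W_J(x,y)}{64m^2}.
$$
Now (4) and (7) give $\operatorname{tr}(PG_\nu)\ge hr^2/(256m^2)=\tau$. ∎

### C.4 Proof of Lemma C.3

Put $\Delta=z-u$, so that $\|\Delta\|_1\le1$. Given $X\sim\mu$ and $I\in\mathcal B$, redraw the coordinates in $I$ from $\mu_u$ up to $\lceil3/\alpha\rceil$ times. If some attempt lands in $S$, let $Y$ be the first such point and set $D_I=X-Y$. Otherwise set $D_I=0$. Let $M_I=\mathbb E D_ID_I^\top$.

Since $\mu_u\ge e^{-1}\mu_z$ on every block, the procedure succeeds with probability at least $1/2$ on each fibre with $a_I\ge\alpha$. Given the fibre and success, $X$ and $Y$ are independent. Their laws are $\mu_z$ and $\mu_u$ conditioned on the fibre. It follows that
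$$
M_I\succeq\tfrac12H_I^\alpha,\qquad\Pr[D_I=w]=e^{\langle\Delta,w\rangle}\Pr[D_I=-w].
$$
The second identity gives $\mathbb E[\sigma(-\langle\Delta,D_I\rangle)D_I]=0$.

**Choosing weights.** By (F1), one batch of $O(n^2\lambda^{-2}\log(2n|\mathcal B|/\delta))$ samples gives estimates $\hat M_I$ that are all within $\lambda/16$ of $M_I$, with probability $1-\delta/6$. Then $\sum_Iq_I\hat M_I\succeq(7\lambda/16)\mathrm{Id}$. A semidefinite program finds a probability vector $\hat q$ with $\sum_I\hat q_I\hat M_I\succeq(5\lambda/16)\mathrm{Id}$. Hence
$$
M:=\sum_I\hat q_IM_I\succeq\frac\lambda4\mathrm{Id}.
$$

**The estimator.** From $N'$ fresh samples, generate vectors $D_I^{(\ell)}$ for all $I\in\mathcal B$. Define
$$
F(v)=\frac1{N'}\sum_{\ell=1}^{N'}\sum_I\hat q_I\log\big(1+e^{-\langle v,D_I^{(\ell)}\rangle}\big),\qquad\|v\|\le1/\sqrt n.
$$
Let $\hat v$ minimize this convex function on the ball up to additive error $\lambda\epsilon^2/400$, and return $\hat z=u+\hat v$.

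On the ball, all the inner products have absolute value at most $1$, and $\sigma'(1)>1/6$. If $N'\ge Cn^2\lambda^{-2}\log(2n/\delta)$, then (F1) gives $\nabla^2F\succeq M/12$ throughout the ball, with probability $1-\delta/6$. Since $\Delta$ lies in the ball,
$$
\begin{aligned}
\frac{\lambda\epsilon^2}{400}\ge F(\hat v)-F(\Delta)&\ge\tfrac1{24}\|\hat v-\Delta\|_M^2-\|\hat v-\Delta\|_M\|\nabla F(\Delta)\|_{M^{-1}}\\
&\ge\tfrac1{48}\|\hat v-\Delta\|_M^2-12\|\nabla F(\Delta)\|_{M^{-1}}^2.
\end{aligned}
$$
Therefore
$$
\|\hat z-z\|^2\le\frac{\epsilon^2}2+\frac{2304}\lambda\|\nabla F(\Delta)\|_{M^{-1}}^2.\tag{8}
$$

**The gradient.** The vector $\nabla F(\Delta)$ is an average of independent copies of the centered vector
$$
\psi=-\sum_I\hat q_I\,\sigma(-\langle\Delta,D_I\rangle)D_I.
$$
Jensen's inequality gives $\mathbb E\psi\psi^\top\preceq M$, and we always have $\|\psi\|^2_{M^{-1}}\le4n/\lambda$.

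Almost surely, $D_I$ lies in the range of $M_I$. Writing $M_I^+$ for the pseudoinverse, two applications of Cauchy–Schwarz give, for every $v$,
$$
\langle v,\psi\rangle\le\sum_I\hat q_I\|v\|_{M_I}\|D_I\|_{M_I^+}\le\|v\|_M\Big(\sum_I\hat q_I\|D_I\|^2_{M_I^+}\Big)^{1/2}.
$$
Hence $\mathbb E\|\psi\|_{M^{-1}}^2\le\sum_I\hat q_I\operatorname{rank}M_I\le k$.

Apply (F3) to $M^{-1/2}\psi$. If $N'\ge(Cn/\lambda)\log(2/\delta)$, then with probability $1-\delta/6$,
$$
\|\nabla F(\Delta)\|_{M^{-1}}^2\le C\,\frac{k+\log(2/\delta)}{N'}.
$$
By (8), the error is at most $\epsilon$ once we also have $N'\ge C(k+\log(2/\delta))/(\lambda\epsilon^2)$. ∎

### C.5 Proof of Theorem 4.1

Choose $\delta'$ so that all calls to Lemma C.1 succeed, except with total probability $\delta/4$. There are at most $2nT|\mathcal B|\lceil\log_2(4T/\delta)\rceil$ such calls.

Suppose that the calls in the first $t$ rounds succeed. Then $\sum_{j\le t}\|z-\hat u_j\|^2_{\hat G_j}\le t\xi$, so step 4 is feasible with slack. Its output satisfies
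$$
\|u_t-z\|^2_{A_t}\le2(2t\xi)+2t\xi\le\frac\tau n.
$$
This also holds for $t=0$. Since $A_{t-1}\succeq\tau(\mathrm{Id}-P)$, every round starts with
$$
\|(\mathrm{Id}-P)(u_{t-1}-z)\|\le1/\sqrt n.\tag{9}
$$

If $P\ne0$, then $\sum_Iq_I\operatorname{tr}(P\Gamma_I)\ge\beta$, so some $I\in\mathcal B$ meets both hypotheses of Lemma C.2. Conditionally on the past, step 2 fails to produce a proposal with $\operatorname{tr}(PG_\nu)\ge\tau$ with probability at most $\delta/(4T)$.

Thus, outside an event of total probability $\delta/2$, every completed round has
$$
\operatorname{tr}(P\hat G_t)\ge\tau-n\xi\ge\tau/2.
$$
We have $(\tau\mathrm{Id}+A_{t-1})^{-1}\succeq P/(2\tau)$, and $\det(\mathrm{Id}+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. It follows that
$$
\frac{\det(\tau\mathrm{Id}+A_t)}{\det(\tau\mathrm{Id}+A_{t-1})}\ge1+\operatorname{tr}\big((\tau\mathrm{Id}+A_{t-1})^{-1}\hat G_t\big)\ge\frac54.
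$$
On the other hand, $\operatorname{tr}A_t\le tn$. The arithmetic–geometric mean inequality then gives
$$
(5/4)^t\le\det(\mathrm{Id}+A_t/\tau)\le(1+t/\tau)^n.
$$

By the choice of $T$, the algorithm cannot complete $T$ rounds, so it reaches $P=0$. At that point, (9) is the hypothesis of Lemma C.3. That lemma gives the required accuracy, with a further failure probability of $\delta/2$.

Samples are shared among all blocks and proposals. The rounds therefore use $\mathrm{poly}(n,1/\beta)\log(2|\mathcal B|/\delta)$ samples in total, and every step runs in the stated time. ∎

## D Omitted Proofs of Section 5

### D.1 Proof of Theorem 5.1

All parameters in Section 5.1 lie in $[-R,R]$. Give each point of $V$ a weight proportional to $e^{\langle z,x\rangle}$, scaled so that $V_0$ has weight $1$.

**Weights.** Within $V_0$, the parts are independent and the head is uniform. The five strings of a cell have relative weights
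$$
1,\quad e^{-1},\quad e^{-1},\quad e^{-2R},\quad1-e^{-2R}.
$$
The first bit of a cell is therefore unbiased, and $x_K$ is uniform.

It follows that $T_1$ has weight $2^{-d-k+1}$, and each pattern on $I$ that occurs in $T_2$ has weight $2^{-d-k}$ there. The set $T_2$ has weight at least $2^{-d}/8$. Flipping $I$ does not increase weights on $T_2$, and it multiplies weights on $T_1$ by at most $e^{2-kR}<1$. Hence $V_1$ has weight at most $2^{-d}<0.07$.

**Feasibility and minimality.** In each gadget, $\mathcal F$ contains the following $g$ sets:

* the set $I$;
* the sets $\{1,2\},\{1,3\},\{2,3\},\{4\}$ within each cell;
* the sets $\{\mathsf a,\mathsf c\},\{\mathsf b,\mathsf c\},\{\mathsf t\}$ within the head;
* each free bit, as a singleton.

Flipping $I$ is feasible with probability at least $2^{-d}/16\ge2\gamma$. Each other listed flip is feasible on a subset of $V_0$ of weight at least $0.4$.

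No flip of a nonempty subset of $I$ joins two points of $V_0$. Indeed, the first three bits of each cell have even parity, and none of $\{\mathsf a\},\{\mathsf b\},\{\mathsf a,\mathsf b\}$ is feasible in the head. Since $V_1$ is the $I$-flip of a subset of $V_0$, no flip of a nonempty proper subset of $I$ joins two points of $V$.

A point of $V_1$ has a forbidden string in every cell and in the head. So no single-bit flip joins $V_0$ to $V_1$. The individual bits of the listed pairs cannot be flipped within $V_0$, and hence cannot be flipped within $V_1$. All proper subflips thus have probability zero, which proves part 1 of Assumption 3.1.

**Directions.** The event $B_I$ is $T_1\cup T_2\cup V_1$. The patterns on $I$ in $V_1$ have $|x_K|>(k-2)/2$, so they differ from those in $T_1\cup T_2$. By the weights above, the unique most likely pattern is all zeros. Thus $w_I=-\sum_{i\in I}e_i$.

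For a pair in a cell, the pattern $00$ has feasible weight above $0.36$ in $V_0$, and every other pattern has feasible weight below $0.14$. For a pair in the head, the feasible patterns in $V_0$ are $01$ and $10$, each of weight $1/4$. The weight of $V_1$ is too small to change the resulting directions. Up to sign, they are $e_1+e_2$, $e_1+e_3$ and $e_2+e_3$ in each cell, and $e_{\mathsf a}-e_{\mathsf c}$ and $e_{\mathsf b}-e_{\mathsf c}$ in the head.

Suppose that $\sum_w\langle w,v\rangle^2\le1$, where the sum is over the $g$ directions of a gadget. The three pair directions of a cell form a matrix with singular values $2,1,1$. So the coordinates of $v$ other than $\mathsf a,\mathsf b,\mathsf c$ have total squared norm at most $1$. It follows that
$$
|v_{\mathsf a}+v_{\mathsf b}|\le1+\sqrt k,\qquad|v_{\mathsf a}-v_{\mathsf c}|\le1,\qquad|v_{\mathsf b}-v_{\mathsf c}|\le1.
$$
Each of these three coordinates is then at most $(5+\sqrt k)/2\le2\sqrt k$ in absolute value, so $\|v\|^2\le13k$. Since $|\mathcal F|=n$, part 2 holds with $\lambda_s=1/(13kn)$.

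**Information.** Let $E=\{x^{\oplus I}:x\in T_1\}$. On $V$, we have $x_{\mathsf a}+x_{\mathsf b}+x_{\mathsf c}=1+2\cdot\mathbf 1_E$. The law $P_\theta$ of a gadget is therefore an exponential family with sufficient statistic $2\cdot\mathbf 1_E$.

For all $\theta\in[-R,1-R]$, we have $P_\theta(E)\le2^{-d-k+1}e^{2-kR}$. Taylor's theorem for the log-partition function gives, for $0<\eta\le1$,
$$
D_{\mathrm{KL}}(P_{-R}\|P_{-R+\eta})\le2\eta^2\sup_\theta P_\theta(E)\le C\eta^2\gamma2^{-k}e^{-kR}.
$$

We finish with Assouad's argument, as in [CP26]. Put $B=n/g$ and $\eta=8\epsilon/\sqrt B\le1$. Choose $\theta\in\{-R,-R+\eta\}$ uniformly and independently in each gadget.

If $N\le c2^ke^{kR}/(\gamma\eta^2)$, Pinsker's inequality shows that any guess of one of these choices is wrong with probability at least $3/8$. Hence at least $B/8$ guesses are wrong with probability at least $2/7$.

Now guess by rounding $\hat z$ to the nearer parameter in each gadget. Each wrong guess contributes at least $3\eta^2/4$ to $\|\hat z-z\|^2$. So $\|\hat z-z\|^2\ge6\epsilon^2$ with probability at least $2/7>1/4$. Substituting $\eta^2=64\epsilon^2/B$ and $B=1/(13kg\lambda_s)$ proves the theorem. ∎

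### D.2 Proof of Proposition 5.2

We adapt the random sets that [DGTZ18, FKT22] use to show that an oracle is necessary. Put $M=\alpha2^n$, so that $M\ge\alpha^{-2}$. Let $S=S_0\cup S_1$, where the $S_b$ are independent uniformly random subsets of $\{x:x_1=b\}$ of prescribed sizes. Consider two cases:

* $z=0$ and $|S_0|=|S_1|=M$;
* $z=(\log2)e_1$, $|S_0|=M$ and $|S_1|=M/2$.

In both cases $\mu_z(S)\ge\alpha$, and a sample is a uniform point of $S_b$ for a uniform bit $b$. By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ all first and second moments of $\mu$ are within $1/(100n)$ of those of the uniform distribution. On that event, $\operatorname{Cov}(X)\succeq\mathrm{Id}/8$.

Compare both cases with the following ideal experiment. A sample is a uniform point, not previously sampled or queried, from a uniformly chosen half $\{x:x_1=b\}$. A query is answered positively only if the point was sampled earlier.

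As long as the real and ideal experiments agree, the unseen part of $S_b$ is a uniform subset of the untouched points of its half. For $t\le1/(100\alpha)$, step $t$ therefore causes a disagreement with probability at most $2t/M$ for a sample, and at most $4\alpha$ for a query. Over $1/(100\alpha)$ steps, these probabilities sum to less than $0.05$.

So no algorithm with this budget identifies a uniformly chosen case with probability above $0.55$. An estimate with error at most $1/4<\frac12\log2$ identifies the case, so the assumed algorithm would succeed with probability at least $3/4-o(1)$. This is a contradiction. ∎
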